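\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}_h}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Convergence of Order One, up to a Logarithm, for the Optimal Control of a
Variational Inequality of the Second Kind on Polygons and Convex Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

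\begin{document}
\maketitle

\begin{abstract}
We analyze the variational discretization, with linear finite elements on quasi-uniform
meshes, of a tracking-type control problem for the Dirichlet Laplacian with an $L^1$ friction
term. If the desired control is bounded and a quadratic growth condition holds, the $L^2$-error
of the control is $O(h)$ on intervals and $O(h|\log h|)$ on Lipschitz polygons and on convex
polyhedra. This raises the known three-dimensional exponent from $3/4$ to $1$. It also shows
that reentrant corners in the plane do not lower the exponent, even if the free boundary runs
into them. An explicit example in each of the dimensions one, two and three shows that the
exponent $1$ cannot be increased under these assumptions.
\end{abstract}

\noindent\textbf{Keywords:} optimal control, variational inequalities of the second kind, finite
elements, non-convex polygons, lower error bounds

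\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49M25, 65K15, 65N15, 65N30

\section{Introduction}

The subject of this paper is the finite element approximation of the problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)} J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2
+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2,\\
&\text{s.t.}\quad \int_\Omega\nabla y\cdot\nabla(v-y)\di x+\|v\|_{L^1(\Omega)}-\|y\|_{L^1(\Omega)}
\ge\dual{u}{v-y}\quad\forall v\in H_0^1(\Omega),
\end{aligned}\right\}
\end{equation}
where $\Omega\subset\R^d$, $d\le3$, $y_d\in L^2(\Omega)$, $u_d\in L^\infty(\Omega)$ and $\nu>0$.

Error estimates for such problems depend on $L^2$-estimates for the state. These are much harder
to obtain than the energy estimates of Falk \cite{Falk}: for the obstacle problem,
$H^2$-regularity does not imply second order convergence in $L^2$, see \cite{CM}. Meyer and Thoma
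\cite{MT} treated the control of the obstacle problem by combining pointwise estimates with a
quadratic growth condition. Meyer and Weymuth carried this approach over to \eqref{P}, using the
duality technique of Nochetto \cite{Nochetto}. For a local solution $\bar u$ with quadratic
growth they proved in \cite[Theorem~4.5]{MW} that
\begin{equation}\label{old}
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le C\begin{cases}
h|\log h|,&d=1,\\ h^{1-\varepsilon}|\log h|^{1/2},&d=2,\\ h^{3/4}|\log h|^{1/2},&d=3.\end{cases}
\end{equation}
The domain has to be $W^{2,p}$-regular, for all $p<\infty$ if $d=2$ and for $p\le6$ if $d=3$. In
the plane this excludes every angle larger than $\pi/2$. Their experiments show the order $3/2$,
and the sharpness of \eqref{old} was left open. We know of no later improvement of \eqref{old}.
For a regularized obstacle problem without control, Hafemeyer, Kahle and Pfefferer \cite{HKP}
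obtained nearly second order $L^2$-estimates on all convex polygons and polyhedra, provided that
the obstacle is inactive on the boundary. This hypothesis has no counterpart for \eqref{P}, where
the boundary value $0$ is exactly the point at which the friction term is not smooth.

Under the same assumptions on the data and the meshes, and under the same growth condition, we
prove in Theorem~\ref{main} that
\[
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le C\begin{cases}
h&\text{on intervals,}\\
h|\log h|&\text{on Lipschitz polygons, convex or not,}\\
h|\log h|&\text{on convex polyhedra.}\end{cases}
\]
As in \cite{MW}, $\bar u_h$ minimizes the discrete problem in a fixed ball around $\bar u$. No
assumption on the free boundary and no discrete maximum principle is needed.
Theorem~\ref{lower} gives, for $d=1,2,3$, an example on uniform meshes with
$\|\bar u-\bar u_h\|_{L^2(\Omega)}\ge ch$. Hence the estimate is sharp for $d=1$, and sharp up to
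the logarithm for $d=2,3$.

Non-convex polygons require a different strategy from that of \cite{MT,MW}. There the continuous
and the discrete objective are compared at the same control, which bounds the control error by
the square root of the $L^2$-error of the state. At a corner with angle $\omega>\pi$ the latter is
in general only of order $h^{2\pi/\omega}$, already for Poisson's equation (the pollution effect,
cf.\ \cite{SW78}). That argument would therefore stop at $h^{\pi/\omega}$. The index of elliptic
regularity similarly limits the analysis of state-constrained problems on quasi-uniform meshes in
\cite{LTZ}. We show instead that, near $\bar u$, the discretization acts like a fixed translation
of the control and of the state, both of size $O(h)$, plus a remainder of nearly second order.
Under quadratic growth such translations move the minimizer only by $O(h)$. The most delicate case
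is that of a free boundary which ends in a reentrant corner.

Section~\ref{sec:pre} fixes the setting and provides a stability estimate, and
Section~\ref{sec:fe} describes the discretization. Section~\ref{sec:err} contains the convergence
theorem and Section~\ref{sec:ex} the lower bound. The underlying estimates for the state are
proved in Appendix~\ref{app:A} for convex domains and in Appendix~\ref{app:B} for general polygons.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Assumptions}

The following is assumed throughout:
\begin{itemize}
\item[i)] $\Omega$ is a bounded interval ($d=1$), a bounded polygonal Lipschitz domain ($d=2$), or a
bounded convex polyhedron ($d=3$).
\item[ii)] $y_d\in L^2(\Omega)$, $u_d\in L^\infty(\Omega)$ and $\nu>0$.
\end{itemize}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$,
$\|\cdot\|_D$ for the norm of $L^2(D\cap\Omega)$, and $\|\cdot\|_\infty$ for that of
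$L^\infty(\Omega)$. Further,
\begin{gather*}
a(y,v):=(\nabla y,\nabla v),\qquad A:=-\Delta:H_0^1(\Omega)\to H^{-1}(\Omega),\qquad G:=A^{-1},\\
\Sgn(y):=\{q\in L^\infty(\Omega): |q|\le1,\ qy=|y|\text{ a.e.}\}.
\end{gather*}
The generic constants $c,C>0$ may depend on the data, on the local solution under consideration
and on the regularity constants of the meshes, but not on the mesh width $h$. The latter is always
taken sufficiently small. We abbreviate
\[
\ell:=1\quad\text{if }d=1,\qquad \ell:=|\log h|\quad\text{if }d=2,3.
\]

\subsection{Known Results and a Stability Estimate}

The next lemma is standard, see \cite[Section~2.2]{MW}.

\begin{lemma}\label{VI}
For each right-hand side $F\in H^{-1}(\Omega)$ the variational inequality in \eqref{P} has exactly
one solution $S(F)$, and $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous. One has
$y=S(F)$ if and only if $Ay+q=F$ for some $q\in\Sgn(y)$, called the slack variable.
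\end{lemma}

We measure perturbations of the right-hand side by means of the linearized dual problems of
Nochetto \cite{Nochetto}.

\begin{definition}
We call $(z,\phi)\in H_0^1(\Omega)\times L^2(\Omega)$ a \emph{dual pair} if $Az+c_zz=\phi$ for some
non-negative $c_z\in L^\infty(\Omega)$. For $F\in H^{-1}(\Omega)$ we set
\[
|F|_*:=\sup\{|\dual Fz| : (z,\phi)\text{ is a dual pair},\ \|\phi\|\le1\}.
\]
\end{definition}

\begin{lemma}\label{stab}
Every dual pair satisfies, with $C$ independent of $c_z$ and for all Lipschitz functions $\psi\ge0$,
\begin{gather}
\|\nabla z\|\le C\|\phi\|,\qquad |z|\le G|\phi|\le C\|\phi\|\quad\text{a.e.},\label{z1}\\
\int_\Omega\psi|\Delta z|\di x\le\int_\Omega\big(2\psi|\phi|+|\nabla\psi||\nabla z|\big)\di x.\label{z2}
\end{gather}
Moreover, for $F_1,F_2\in H^{-1}(\Omega)$ and $u_1,u_2\in L^2(\Omega)$,
\begin{equation}\label{S}
\|S(F_1)-S(F_2)\|\le|F_1-F_2|_*,\qquad |S(u_1)-S(u_2)|\le G|u_1-u_2|\quad\text{a.e.}
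\end{equation}
\end{lemma}

\begin{proof}
Testing with $z$ gives the first bound. The second follows from $(A+c_z)(G|\phi|\pm z)\ge0$, the
weak maximum principle and the boundedness of $G:L^2(\Omega)\to L^\infty(\Omega)$ for $d\le3$. Let
$\beta_\gamma(s):=\max\{-1,\min\{1,\gamma s\}\}$. Testing with $\psi\beta_\gamma(z)$ and letting
$\gamma\to\infty$, we get $\int\psi c_z|z|\le\int(\psi|\phi|+|\nabla\psi||\nabla z|)$, hence \eqref{z2}.

Let $y=S(F)$ have the slack variable $q$, and let $y_\gamma$ solve
$Ay_\gamma+\beta_\gamma(y_\gamma)=F$. Then
\[
\|\nabla(y_\gamma-y)\|^2=(q-\beta_\gamma(y_\gamma),y_\gamma-y)
\le\int_\Omega\big(|y_\gamma|-\beta_\gamma(y_\gamma)y_\gamma\big)\di x\le|\Omega|/\gamma .
\]
So it suffices to prove \eqref{S} for the difference $e$ of two regularized solutions. It satisfies
$Ae+c_\gamma e=F_1-F_2$ with a difference quotient $0\le c_\gamma\le\gamma$. If
$Az+c_\gamma z=\phi$, then $(e,\phi)=\dual{F_1-F_2}{z}$, which gives the first estimate. The second
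is \eqref{z1} for the dual pair $(e,u_1-u_2)$.
\end{proof}

Let $f(u):=J(S(u),u)$ be the reduced objective.

\begin{proposition}\label{bounded}
Every local solution $\bar u$ of \eqref{P} belongs to $L^\infty(\Omega)$.
\end{proposition}

\begin{proof}
Let $k\in L^2(\Omega)$. By \eqref{z1} and \eqref{S},
$\|S(\bar u+sk)-S(\bar u)\|\le Cs\|k\|_{L^1(\Omega)}$ for $s>0$. Thus
$0\le f(\bar u+sk)-f(\bar u)\le Cs\|k\|_{L^1(\Omega)}+s\nu(\bar u-u_d,k)+O(s^2)$ as $s\searrow0$.
Applying this to $\pm k$ gives $|(\bar u-u_d,k)|\le C\|k\|_{L^1(\Omega)}$, so $\bar u-u_d$ is bounded.
\end{proof}

\section{Finite Element Discretization}\label{sec:fe}

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a
conforming, shape-regular and quasi-uniform family of simplicial meshes. We denote the nodal
interpolation by $I_h$ and the Ritz projection by $R_h$, and we set $G_h:=R_hG$. The discrete state
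$y_h=S_h(u)\in V_h$ is the unique solution of
\[
a(y_h,v_h-y_h)+\|v_h\|_{L^1(\Omega)}-\|y_h\|_{L^1(\Omega)}\ge(u,v_h-y_h)\quad\forall v_h\in V_h,
\]
and the discrete control problem is that of \cite{MW}:
\begin{equation}\label{Ph}\tag{P$_h$}
\min_{u\in L^2(\Omega)}f_h(u):=J(S_h(u),u).
\end{equation}
Like $S$, the map $S_h$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$, uniformly
in $h$. For $g\in L^2(\Omega)$ we define the \emph{residual} $\RR(g):=AG_hg-g\in H^{-1}(\Omega)$. By
\eqref{z1},
\begin{equation}\label{crude}
|\RR(g)|_*\le C\|\nabla(G_h-G)g\|.
\end{equation}

\begin{lemma}\label{repr}
For $y_h=S_h(u)$ there is $q_h\in\Sgn(y_h)$ such that
\[
y_h=G_h(u-q_h)=S\big(u+\RR(u-q_h)\big).
\]
Conversely, $y_h=G_h(u-q_h)$ and $q_h\in\Sgn(y_h)$ imply $y_h=S_h(u)$.
\end{lemma}

\begin{proof}
The discrete state minimizes $\frac12a(v,v)+\|v\|_{L^1(\Omega)}-(u,v)$ on $V_h$. By the chain rule
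for convex subdifferentials, this is equivalent to $y_h=G_h(u-q_h)$ with $q_h\in\Sgn(y_h)$. Then
$Ay_h+q_h=u+\RR(u-q_h)$, and Lemma~\ref{VI} applies.
\end{proof}

\section{Error Analysis}\label{sec:err}

We fix a local solution $\bar u$ of \eqref{P} with state $\bar y$ and slack variable $\bar q$.

\begin{assumption}[Quadratic Growth Condition]\label{QGC}
For some $\epsilon,\delta>0$ one has $f(u)\ge f(\bar u)+\delta\|u-\bar u\|^2$ whenever
$\|u-\bar u\|\le\epsilon$.
\end{assumption}

As in \cite{MT,MW}, we use the localization of Casas and Tr\"oltzsch \cite{CT} and denote by
$\bar u_h$ an arbitrary global solution of
\begin{equation}\label{Phe}\tag{P$_{h,\epsilon}$}
\min\{f_h(u):\|u-\bar u\|\le\epsilon\}.
\end{equation}
It exists because $f_h$ is weakly lower semicontinuous.

\begin{lemma}\label{conv}
Under Assumption~\ref{QGC}, $\|\bar u_h-\bar u\|\to0$ as $h\to0$, uniformly in the choice of
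$\bar u_h$. In particular, $\bar u_h$ is a local solution of \eqref{Ph} for small $h$.
\end{lemma}

\begin{proof}
Since $G:L^2(\Omega)\to H_0^1(\Omega)$ is compact, $G_h\to G$ in the operator norm. By
Lemma~\ref{repr}, \eqref{S} and \eqref{crude}, $f_h\to f$ uniformly on bounded sets. Finally,
$\delta\|\bar u_h-\bar u\|^2\le(f-f_h)(\bar u_h)+(f_h-f)(\bar u)$.
\end{proof}

The following description of $S_h$ near $\bar u$ is the core of the paper. It is proved in the
appendices, and the only property of $\bar u$ that it uses is $\bar u\in L^\infty(\Omega)$.

\begin{proposition}[Consistency up to Translations]\label{key}
There are constants $C,\alpha,t_0>0$ and, for each small $h$, functions
$\hat k,\sigma\in L^2(\Omega)$ with $\|\hat k\|+\|\sigma\|\le Ch$ such that
\[
\|S_h(u)-S(u+\hat k)-\sigma\|\le C\big(h^2\ell^2+ht+t^{2+\alpha}\big)
\]
for all $u\in L^2(\Omega)$ with $t:=h+\|u-\bar u\|\le t_0$. The functions $\hat k$ and $\sigma$ do
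not depend on $u$.
\end{proposition}

We can now prove the main result.

\begin{theorem}[Convergence Rate]\label{main}
Let $\Omega$ be an interval, a Lipschitz polygon or a convex polyhedron, let $y_d\in L^2(\Omega)$ and
$u_d\in L^\infty(\Omega)$, and let $\bar u$ satisfy Assumption~\ref{QGC}. On the meshes of
Section~\ref{sec:fe} and for small $h$, every solution $\bar u_h$ of \eqref{Phe} is a local solution
of \eqref{Ph} and satisfies
\[
\|\bar u-\bar u_h\|+\|\bar y-S_h(\bar u_h)\|\le
\begin{cases}Ch,&\text{if }d=1,\\ Ch|\log h|,&\text{if }d=2,3.\end{cases}
\]
\end{theorem}

\begin{proof}
Set $t:=h+\|\bar u_h-\bar u\|$ and $E:=h^2\ell^2+ht+t^{2+\alpha}$. By Lemma~\ref{conv}, $t\to0$.
Consider the translated objective $\tilde f(w):=J(S(w)+\sigma,w-\hat k)$. All states involved are
bounded in $L^2(\Omega)$, so Proposition~\ref{key} gives
\[
|f_h(u)-\tilde f(u+\hat k)|\le CE\qquad\text{for }u=\bar u_h\text{ and for }u=\bar u-\hat k .
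\]
The difference
\[
\tilde f(w)-f(w)=(S(w)-y_d,\sigma)-\nu(w-u_d,\hat k)+\tfrac12\|\sigma\|^2+\tfrac\nu2\|\hat k\|^2
\]
is Lipschitz continuous on $L^2(\Omega)$ with constant $Ch$. For small $h$, both
$w:=\bar u_h+\hat k$ and $\bar u-\hat k$ lie in the $\epsilon$-ball around $\bar u$. Therefore
\[
\delta\|w-\bar u\|^2\le f(w)-f(\bar u)\le\tilde f(w)-\tilde f(\bar u)+Cht
\le f_h(\bar u_h)-f_h(\bar u-\hat k)+CE\le CE .
\]
It follows that $t^2\le C(h^2\ell^2+ht+t^{2+\alpha})$. Young's inequality and $t\to0$ yield
$t\le Ch\ell$. The bound for the state follows from Proposition~\ref{key} and the Lipschitz
continuity of $S$.
\end{proof}

\begin{remark}
The stability of minimizers with quadratic growth under perturbations with a small Lipschitz
constant is classical, see \cite[Section~4.4]{BS}. The new ingredient is Proposition~\ref{key}. We
do not treat non-convex polyhedra, and we do not decide whether a logarithmic factor is necessary
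for $d=2,3$.
\end{remark}

\section{An Example with an Error of at Least $ch$}\label{sec:ex}

Let $\Omega=(0,1)^d$, $d\in\{1,2,3\}$, and $\nu>0$. For $n\equiv1\pmod3$ we divide $\Omega$ into $n^d$
cubes, and each cube into the $d!$ Kuhn simplices around its diagonal in direction $(1,\dots,1)$. In
this section $h:=1/n$, which is the mesh width divided by $\sqrt d$. The plane $\{x_1=\frac13\}$
lies between the neighboring grid planes $\{x_1=s_0\}$ and $\{x_1=s_1\}$, where
\[
s_0:=\tfrac13-\tfrac h3,\qquad s_1:=\tfrac13+\tfrac{2h}3 .
\]
Let $Y(x):=\prod_ix_i(1-x_i)$. Choose $0\le\psi\in C_c^\infty(\Omega)$ such that
$\Gamma:=L_{1/3}(Y)>0$, where $L_s(v):=\int_{\{x_1=s\}}\psi v$ (a point evaluation if $d=1$). For
parameters $\Lambda,M>0$ put
\[
\bar y:=(x_1-\tfrac13)^2Y,\qquad \bar u:=A\bar y+1,\qquad \bar p:=\Lambda(x_1-\tfrac13)^+\psi+MY .
\]
Then $\bar y=S(\bar u)$ and $\bar q=1$. Let $\phi\in L^\infty(\Omega)$ be equal to $-\Delta\bar p$ on
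either side of $\{x_1=\frac13\}$, so that
\begin{equation}\label{adj}
a(\bar p,v)=(\phi,v)-\Lambda L_{1/3}(v)\quad\forall v\in H_0^1(\Omega).
\end{equation}
The data are $y_d:=\bar y-\phi$, which is bounded, and $u_d:=\bar u+\bar p/\nu$, which is Lipschitz
continuous. The construction follows the pattern of the one-dimensional example in
\cite[Section~6]{MW}, and $\bar p$ has the same kind of kink. Here, however, the contact is quadratic
and is placed unsymmetrically between two grid planes.

\begin{theorem}[Lower Bound]\label{lower}
The parameters $\Lambda$ and $M$ can be chosen, independently of $h$, such that
$f(u)\ge f(\bar u)+\frac\nu4\|u-\bar u\|^2$ for all $u\in L^2(\Omega)$ and such that the following
holds. For each $\epsilon>0$ and all sufficiently fine meshes of the above family, every solution of
\eqref{Phe} satisfies $\|\bar u_h-\bar u\|\ge ch$.
\end{theorem}

\begin{proof}
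We first keep $\Lambda$ arbitrary and choose $M$ in terms of $\Lambda$. Constants in $O(\cdot)$ may
depend on both.

\emph{Step 1: Choice of $M$.} Let $y=y_*+e$ with $y_*\in\{\bar y,I_h\bar y\}$ and
$e\in H_0^1(\Omega)$, let $q\in\Sgn(y)$, and let $p\in\{\bar p,I_h\bar p\}$. Put
$D:=\{y<0\}\cap\supp\psi$. With constants independent of $\Lambda$, $M$ and $s$,
\[
-L_s(y)\le\|\partial_1(\psi\min\{y,0\})\|_{L^1(\Omega)}\le C\big(|D|+|D|^{1/2}\|\nabla e\|\big),
\qquad (1-q,p)\ge cM|D| .
\]
The last bound holds because $(1-q)p\ge0$ everywhere, while $1-q=2$ and $p\ge cM$ on $D$. For
$M\ge C\Lambda$, Young's inequality gives
$\Lambda L_s(y)+(1-q,p)\ge-C\Lambda^2M^{-1}\|\nabla e\|^2$. Below, $e$ is always the difference of
two continuous or two discrete states whose controls differ by $k$, so $\|\nabla e\|\le C\|k\|$. We
fix $M$ so large that in this situation
\begin{equation}\label{pen}
\Lambda L_s(y)+(1-q,p)\ge-\tfrac\nu4\|k\|^2 .
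\end{equation}

\emph{Step 2: Growth.} Let $y=S(\bar u+k)=\bar y+e$ have the slack variable $q$, so that
$k=Ae-(1-q)$. By \eqref{adj}, $L_{1/3}(\bar y)=0$ and \eqref{pen},
\[
f(\bar u+k)-f(\bar u)\ge\tfrac\nu2\|k\|^2+(\phi,e)-(\bar p,k)
=\tfrac\nu2\|k\|^2+\Lambda L_{1/3}(y)+(1-q,\bar p)\ge\tfrac\nu4\|k\|^2 .
\]

\emph{Step 3: Properties of the mesh.} Each Kuhn simplex has exactly one edge parallel to each axis.
Hence, for $w_h,v_h\in V_h$,
\begin{equation}\label{stencil}
a(w_h,v_h)=h^{d-2}\sum\big(w_h(x)-w_h(x')\big)\big(v_h(x)-v_h(x')\big),
\end{equation}
summed over all axis-parallel edges $[x,x']$. This is the usual finite difference Laplacian. The
nodal basis function $\varphi_x$ is point symmetric about $x$. Its integral is $h^d$, and its
integral over a grid plane through $x$ is $h^{d-1}$. For a polynomial $w$ vanishing on
$\partial\Omega$, Taylor expansion therefore gives
$|a(I_hw-w,\varphi_x)|\le Ch^{d+2}\|w\|_{C^4}$. Consequently there is $k_h(w)\in V_h$, linear in $w$, with
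\[
I_hw=G_h\big(Aw+k_h(w)\big),\qquad\|k_h(w)\|\le Ch^2\|w\|_{C^4}.
\]
If $I_hw\ge0$, then $I_hw=S_h(Aw+1+k_h(w))$ by Lemma~\ref{repr}. In particular,
$\hat u:=\bar u+k_h(\bar y)$ has the discrete state $I_h\bar y$. For $k\in L^2(\Omega)$,
$y_h:=S_h(\hat u+k)$ and $e_h:=y_h-I_h\bar y$, expanding the squares gives
\begin{equation}\label{expand}
f_h(\hat u+k)-f_h(\hat u)=\tfrac12\|e_h\|^2+\tfrac\nu2\|k\|^2+(\phi,e_h)-(\bar p,k)+O(h^2\|k\|).
\end{equation}

\emph{Step 4: A competitor.} The polynomial $y^*:=(x_1-s_0)(x_1-s_1)Y$ is non-negative at all nodes,
and $e^*:=y^*-\bar y=-\big(\frac h3(x_1-\frac13)+\frac29h^2\big)Y$. Take $k:=Ae^*+k_h(e^*)$ and
$u^*:=\hat u+k$. Then $e_h=I_he^*$, and $\|e_h-e^*\|+\|k-Ae^*\|\le Ch^3$. By \eqref{expand} and \eqref{adj},
\begin{equation}\label{comp}
f_h(u^*)-f_h(\hat u)\le C_0h^2+\Lambda L_{1/3}(e^*)+O(h^3)
=\big(C_0-\tfrac29\Lambda\Gamma\big)h^2+O(h^3),
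\end{equation}
where $C_0$ depends only on $\nu$ and $d$. We choose $\Lambda:=9(C_0+1)/\Gamma$.

\emph{Step 5: A lower bound for $f_h$.} Let $k$ be arbitrary. With $q_h$ from Lemma~\ref{repr},
\begin{equation}\label{eh}
a(e_h,v_h)=(k+1-q_h,v_h)\quad\forall v_h\in V_h .
\end{equation}
By \eqref{stencil}, the quantity $a(I_h\bar p,\varphi_x)-(\phi,\varphi_x)$ equals
$-\frac23\Lambda h^{d-1}\psi(x)+O(h^d)$ if $x_1=s_0$, it equals
$-\frac13\Lambda h^{d-1}\psi(x)+O(h^d)$ if $x_1=s_1$, and it is $O(h^{d+1})$ at all other interior
nodes. Moreover, $L_{s_i}(\varphi_x)=h^{d-1}\psi(x)+O(h^d)$ if $x_1=s_i$, and the trace inequality
gives $h^{d-1}\sum_{x_1=s_i}|e_h(x)|\le C\|\nabla e_h\|\le C\|k\|$. Hence
\[
a(I_h\bar p,e_h)=(\phi,e_h)-\Lambda\big(\tfrac23L_{s_0}+\tfrac13L_{s_1}\big)(e_h)+O(h\|k\|).
\]
Using \eqref{eh} with $v_h=I_h\bar p$, and $\|\bar p-I_h\bar p\|=O(h)$, we obtain
\begin{equation}\label{lin}
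(\phi,e_h)-(\bar p,k)=\Lambda\big(\tfrac23L_{s_0}+\tfrac13L_{s_1}\big)(e_h)+(1-q_h,I_h\bar p)+O(h\|k\|).
\end{equation}
Next let $v_h\ge0$ have the nodal values $\psi(x)$ for $x_1\ge s_1$ and $0$ otherwise. Its increments
are $O(h)$ on all edges except those between the two planes. So \eqref{stencil} gives
$a(e_h,v_h)=h^{-1}(L_{s_1}-L_{s_0})(e_h)+O(\|k\|)$. On the other hand, $a(e_h,v_h)\ge-C\|k\|$ by
\eqref{eh} and $q_h\le1$. Thus $L_{s_1}(e_h)\ge L_{s_0}(e_h)-Ch\|k\|$. Finally,
$L_{s_0}(e_h)=L_{s_0}(y_h)-\frac19\Gamma h^2+O(h^3)$. We insert these two facts into \eqref{lin} and
apply \eqref{pen} and \eqref{expand}. The result is
\begin{equation}\label{low}
f_h(\hat u+k)-f_h(\hat u)\ge-\tfrac19\Lambda\Gamma h^2-Ch\|k\|-Ch^3 .
\end{equation}

For small $h$ the control $u^*$ is feasible for \eqref{Phe}, so $f_h(\bar u_h)\le f_h(u^*)$. Now
\eqref{comp}, \eqref{low} and the choice of $\Lambda$ give $h^2\le Ch\|\bar u_h-\hat u\|+Ch^3$. Since
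$\|\hat u-\bar u\|\le Ch^2$, the assertion follows.
\end{proof}

\appendix

\section{$L^2$-Error Estimates for the State}\label{app:A}

We first estimate the residual on polygons, convex or not, and on convex polyhedra. Then we prove
Proposition~\ref{key} for convex domains. The use of scaled interior estimates on regions whose size
is proportional to the distance from the corners goes back to Schatz and Wahlbin \cite{SW78}.

\subsection{A Weighted Estimate for the Residual}

Let $d\in\{2,3\}$, and let $r(x)$ be the distance from $x$ to the corners ($d=2$) or to the closed
edges ($d=3$) of $\Omega$. Fix $r_0\in(0,1]$. For $d=2$ we require that the discs of radius $2r_0$
around the corners are disjoint and meet $\Omega$ in sectors. Let $\Theta$ be a smooth, non-decreasing,
concave function with $\Theta(s)=s$ for $s\le r_0/2$ which is constant for $s\ge r_0$. We define
\[
\varrho:=\big(\Theta(r)^2+K^2h^2\big)^{1/2}.
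\]
The constant $K\ge2$ is independent of $h$ and is taken large enough for Lemmas~\ref{local} and
\ref{weights}. We assume $Kh\le r_0$. The function $\varrho$ has Lipschitz constant $1$ and is
comparable to $r+Kh$.

Choose $c_0\in(0,1/100]$ such that, for each $x\in\bar\Omega$, the domain coincides in the ball
$B(x,50c_0r(x))$ with a half space, which may contain the whole ball. We write
\[
R=R(x):=c_0\varrho(x),\qquad B_x:=B(x,R),\qquad B_x^*:=B(x,25R).
\]
On $B_x^*$ the weight $\varrho$ is comparable to $R$, and $c_0Kh\le R\le1$.

We use two interior estimates. Let $D_0\Subset D_1$ be concentric balls covered by a conforming,
shape-regular, quasi-uniform mesh of sufficiently small width $h$. Let $w\in H^1(D_1)\cap C(\bar D_1)$,
and let $w_h$ be a linear finite element function with $\int\nabla(w-w_h)\cdot\nabla v_h=0$ for all
such functions $v_h$ supported in $D_1$. Then, for every linear finite element function $\chi$,
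\begin{align}
\|w-w_h\|_{H^1(D_0)}&\le C\big(\|w-\chi\|_{H^1(D_1)}+\|w-w_h\|_{L^2(D_1)}\big),\label{NS}\\
\|w-w_h\|_{L^\infty(D_0)}&\le C\big(|\log h|\,\|w-\chi\|_{L^\infty(D_1)}+\|w-w_h\|_{L^2(D_1)}\big).\label{SW}
\end{align}
These estimates are due to Nitsche and Schatz \cite{NS} and to Schatz and Wahlbin \cite{SW77,SW95},
respectively. The constants and the threshold for $h$ depend only on the radii and on the regularity
constants of the mesh.

\begin{lemma}\label{local}
Let $K$ be sufficiently large, $g\in L^\infty(\Omega)$, $w_h=G_hg$, and $x\in\bar\Omega$ with
$r(x)\ge Kh$. Then there is $w\in H^2(B_x\cap\Omega)$ with $-\Delta w=g$ in $B_x\cap\Omega$, $w=0$ on
$B_x\cap\partial\Omega$, and
\[
\|w_h-w\|_{L^\infty(B_x\cap\Omega)}\le Ch^2\ell^2\big(\|g\|_\infty+R^{-2-d/2}\|w_h\|_{B_x^*}\big).
\]
\end{lemma}

\begin{proof}
Suppose first that $B(x,4R)\subset\Omega$. We rescale to $R=1$. The new mesh width, again called $h$,
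is at most $1/(c_0K)$, and the modulus of its logarithm is at most $\ell$. Put $D_s:=B(x,s)$ and
$M:=\|g\|_{L^\infty(D_4)}+\|w_h\|_{L^2(D_4)}$. We have to find $w$ with
$\|w_h-w\|_{L^\infty(D_1)}\le Ch^2|\log h|^2M$.

Let $w_0$ be the Newtonian potential of $g|_{D_4}$. The Calder\'on--Zygmund inequality gives
$\|w_0\|_{W^{2,p}(D_4)}\le CpM$ for $2\le p<\infty$. By \eqref{NS} with $\chi=0$, we have
$\|w_h-w_0\|_{H^1(D_{7/2})}\le CM$.

Any $w\in H^1(D_s)$ with $-\Delta w=g$ can be improved on a smaller ball $D_{s'}$. Indeed, the
orthogonal complement of the harmonic functions in $L^2(D_{s'})$ is $\Delta H_0^2(D_{s'})$. So
$w_h-w=H-\Delta\zeta$ on $D_{s'}$ with $H$ harmonic and $\zeta\in H_0^2(D_{s'})$. We extend $\zeta$ by
zero. Galerkin orthogonality yields
\[
\|\Delta\zeta\|_{L^2}^2=\int\nabla(w_h-w)\cdot\nabla(\zeta-I_h\zeta)
\le Ch\|\nabla(w_h-w)\|_{L^2(D_s)}\|\Delta\zeta\|_{L^2}.
\]
Thus $w+H$ solves the same equation, and
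$\|w_h-(w+H)\|_{L^2(D_{s'})}\le Ch\|\nabla(w_h-w)\|_{L^2(D_s)}$.

Improving $w_0$ gives $w_1$ with $\|w_h-w_1\|_{L^2(D_3)}\le ChM$. The function $w_1-w_0$ is harmonic
with $L^2$-norm at most $CM$, so on smaller balls $w_1$ obeys the same $W^{2,p}$-bounds as $w_0$. Now
\eqref{NS} with $\chi=I_hw_1$ shows $\|w_h-w_1\|_{H^1(D_{5/2})}\le ChM$. A second improvement gives
$w_2$ with $\|w_h-w_2\|_{L^2(D_2)}\le Ch^2M$ and, as before, $\|w_2\|_{W^{2,p}(D_{7/4})}\le CpM$.
Hence $\|w_2-I_hw_2\|_{L^\infty(D_{3/2})}\le Cph^{2-d/p}M$. We take $p=|\log h|$ and apply \eqref{SW}
to $w:=w_2$.

If $B(x,4R)\not\subset\Omega$, choose $x'\in\partial\Omega$ with $|x-x'|\le4R$. Since
$\varrho(x)\le2r(x)$, the domain is a half space in $B_x^*\supset B(x',21R)$. We reflect the mesh and
extend $w_h$ and $g$ to $B(x',20R)$ as odd functions. The Galerkin equation remains true there: for
even test functions both sides vanish, and odd ones restrict to elements of $V_h$. We apply the first
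part to $B(x',5R)\supset B_x$ and replace $w$ by its odd part.
\end{proof}

By Vitali's covering lemma there are finitely many points $\xi_i\in\bar\Omega$ such that the balls
$B(\xi_i,R(\xi_i)/2)$ cover $\bar\Omega$ and the balls $B_{\xi_i}^*$ have bounded overlap, uniformly
in $h$. Let $\psi_i\in C_c^\infty(B_{\xi_i})$ be a partition of unity on $\bar\Omega$ with
$|D^l\psi_i|\le CR(\xi_i)^{-l}$ for $l\le2$.

\begin{proposition}\label{res}
Let $s\in(0,1]$ and $\eta\in C^2(\bar\Omega)$ be fixed. Let $U$ be the union of those $B_{\xi_i}^*$ for
which $B_{\xi_i}$ meets $\supp\eta$. Then, for all $g\in L^\infty(\Omega)$ and all dual pairs,
\[
|\dual{\RR(g)}{\eta z}|\le Ch^2\ell^2\big(\|g\|_\infty+\|\varrho^{s-3}G_hg\|_U\big)
\big(\|\varrho^{1-s}\phi\|+\|\varrho^{-1-s}z\|\big).
\]
\end{proposition}

\begin{proof}
Fix $x=\xi_i$, and set $w_h:=G_hg$, $\zeta:=\psi_i\eta z$ and
\[
X_i:=R^{d/2}\|g\|_\infty+R^{-2}\|w_h\|_{B_x^*},\qquad Z_i:=\|\phi\|_{B_x^*}+R^{-2}\|z\|_{B_x^*}.
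\]
Since $c_z\ge0$, Caccioppoli's inequality gives $\|\nabla z\|_{B(x,2R)}\le CRZ_i$. Then \eqref{z2}
with a cutoff function gives $\|\Delta z\|_{L^1(B_x\cap\Omega)}\le CR^{d/2}Z_i$. Therefore
\[
R^{-2}\|\zeta\|+R^{-1}\|\nabla\zeta\|+R^{-d/2}\|\Delta\zeta\|_{L^1(\Omega)}\le CZ_i .
\]
If $r(x)\ge Kh$, let $w$ be given by Lemma~\ref{local}. As $w_h-w$ vanishes on $B_x\cap\partial\Omega$,
\[
|\dual{\RR(g)}{\zeta}|=\Big|\int_\Omega\nabla(w_h-w)\cdot\nabla\zeta\di x\Big|
=\Big|\int_\Omega(w_h-w)\Delta\zeta\di x\Big|\le Ch^2\ell^2X_iZ_i .
\]
If $r(x)<Kh$, then $R$ is comparable to $h$, and an inverse estimate gives
$|a(w_h,\zeta)-(g,\zeta)|\le CR^2X_iZ_i\le Ch^2X_iZ_i$. We write
$X_iZ_i=(R^{s-1}X_i)(R^{1-s}Z_i)$, sum over $i$, and use the Cauchy--Schwarz inequality and the
bounded overlap. Note that $\sum_iR(\xi_i)^{d+2s-2}\le C\|\varrho^{s-1}\|^2\le C$, because $s>0$ and
$\{r=0\}$ has codimension two.
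\end{proof}

\subsection{Convex Domains}

For $v\in H_0^1(\Omega)$ and Lipschitz functions $W$ we shall use the identity
\begin{equation}\label{ground}
a(v,W^2v)=\|\nabla(Wv)\|^2-\|v\nabla W\|^2 .
\end{equation}

\begin{theorem}\label{convex}
Let $\Omega$ be an interval, a convex polygon or a convex polyhedron. For $u=u_0+k$ with
$u_0\in L^\infty(\Omega)$ and $k\in L^2(\Omega)$,
\[
\|S_h(u)-S(u)\|\le Ch^2\ell^2(1+\|u_0\|_\infty)+Ch\|k\| .
\]
In particular, Proposition~\ref{key} holds on these domains with $\hat k=\sigma=0$.
\end{theorem}

\begin{proof}
By $H^2$-regularity and \eqref{crude}, $|\RR(k)|_*\le Ch\|k\|$. In view of Lemma~\ref{repr} and
\eqref{S}, it remains to show that $|\RR(g)|_*\le Ch^2\ell^2\|g\|_\infty$ and to take $g=u_0-q_h$.

For $d=1$ we have $G_h=I_hG$, and \eqref{z2} with $\psi=1$ gives
\[
|\dual{\RR(g)}z|=|(I_hGg-Gg,z'')|\le Ch^2\|g\|_\infty\|\phi\| .
\]

For $d=2,3$ we claim that $\|\varrho^{-2}Gg\|\le C\|g\|$ for all $g\in L^2(\Omega)$. Let $r_e$ be the
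distance to a fixed corner or, if $d=3$, to the line through a fixed edge. The domain lies in the
corresponding sector or wedge, of opening $\omega<\pi$. Poincar\'e's inequality on circular arcs gives
$\|v/r_e\|\le\frac\omega\pi\|\nabla v\|$ for $v\in H_0^1(\Omega)$. For $w:=Gg$ and
$W:=(r_e+\varepsilon)^{-1}$, identity \eqref{ground} now yields
\[
\big(1-\omega^2/\pi^2\big)\|\nabla(Ww)\|^2\le(g,W^2w)\le\|g\|\,\|\nabla(Ww)\| .
\]
Hence $\|W^2w\|\le C\|g\|$. We let $\varepsilon\to0$ and sum over the corners or edges to obtain the claim.

It follows that $\|\varrho^{-2}G_hg\|\le\|\varrho^{-2}Gg\|+h^{-2}\|(G_h-G)g\|\le C\|g\|$. By
\eqref{z1}, also $\|\varrho^{-2}z\|\le\|\varrho^{-2}G|\phi|\|\le C\|\phi\|$. Proposition~\ref{res} with
$s=1$ and $\eta=1$ completes the proof.
\end{proof}

\section{Error Estimates for the State on General Polygons}\label{app:B}

We now prove Proposition~\ref{key} for an arbitrary Lipschitz polygon. Its corners are
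$x_1,\dots,x_N$, with angles $\omega_j\in(0,2\pi)\setminus\{\pi\}$, and $\lambda_j:=\pi/\omega_j>1/2$.
Near $x_j$ we use polar coordinates $(r,\theta)$ with $0<\theta<\omega_j$.

\subsection{Corner Expansions and Weighted Energy Estimates}

Let $\chi_j$ be a smooth radial cutoff function that equals $1$ near $x_j$ and is supported in
$B(x_j,r_0)$. We use the following result \cite[Theorem~4.4.3.7]{Grisvard}. Suppose that
$2\le p<\infty$ and that $2-2/p$ is none of the numbers $m\lambda_j$, $m=1,2,\dots$. Then, for
$g\in L^p(\Omega)$,
\begin{equation}\label{Gr}
Gg=w+\sum_{j=1}^N\ \sum_{m\lambda_j<2-2/p}c_{jm}\chi_jr^{m\lambda_j}\sin(m\lambda_j\theta),\qquad
\|w\|_{W^{2,p}(\Omega)}+\sum|c_{jm}|\le C\|g\|_{L^p(\Omega)}.
\end{equation}
Each singular term has a bounded Laplacian. We fix $p>4$ such that no $m\lambda_j$ lies in
$(3/2,2-2/p]$, and then an exponent $b$ with
\[
\tfrac12<b<\min\{\tfrac34,\,1-\tfrac2p,\,\lambda_1,\dots,\lambda_N\}.
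\]
Since $\bar u-\bar q$ is bounded, \eqref{Gr} gives $\bar y=y_0+y_1+\dots+y_N$, where
$y_0\in W^{2,p}(\Omega)\subset C^{1,1-2/p}(\bar\Omega)$ and $y_j$ is the singular part at $x_j$. We put
$g_j:=Ay_j\in L^\infty(\Omega)$ for $j\ge1$. The gradient of $y_0$ vanishes at each corner, because
$y_0=0$ on two non-parallel sides. Together with H\"older's inequality this yields
\begin{equation}\label{y0}
|y_0|+r|\nabla y_0|\le Cr^{2-2/p},\qquad\|r^{-b}D^2y_0\|\le C .
\end{equation}

We call $x_j$ \emph{singular} if $y_j\ne0$. When working at one singular corner we drop the index from
$\omega_j$ and $\lambda_j$, and we denote by $\mu=m\lambda$ the smallest exponent that occurs in $y_j$.
Then
\[
b<\mu\le\tfrac32,\qquad m\in\{1,2\},
\]
since $3\lambda>3/2$. As $r\to0$, the function $r^{-\mu}\bar y(r,\cdot)$ tends in $C^1([0,\omega])$ to a
non-zero multiple of $\sin(\mu\theta)$. Hence there is $r_1\in(0,r_0/4]$ such that the following holds
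at every singular corner for $r\le2r_1$. The zero set $Z(r)$ of $\bar y(r,\cdot)$ is $\{0,\omega\}$ if
$m=1$. It is $\{0,\vartheta(r),\omega\}$ with $|\vartheta(r)-\omega/2|\le\omega/8$ if $m=2$. Moreover,
\begin{equation}\label{nondeg}
|\bar y(r,\theta)|\ge cr^\mu\dist(\theta,Z(r)),\qquad\text{and, if }m=2,\quad
P(r):=|\partial_\theta\bar y(r,\vartheta(r))|\ge cr^\mu .
\end{equation}

The next lemma is an instance of the classical technique of weighted norms and superapproximation,
cf.\ \cite[Chapter~8]{BrennerScott}.

\begin{lemma}\label{weights}
Let $K$ be sufficiently large and $W=\varrho^s$ with $|s|\le b$. For $v\in H_0^1(\Omega)$, $v_h\in V_h$
and $v_h^*:=I_h(W^2v_h)$,
\begin{gather}
\|\varrho^{-1}Wv\|\le C\|W\nabla v\|,\qquad\|W\nabla v\|^2\le Ca(v,W^2v),\label{hardy}\\
\|W\nabla v_h\|^2\le Ca(v_h,v_h^*),\qquad
\|W^{-1}\nabla v_h^*\|+h^{-1}\|v_h^*-W^2v_h\|_{L^1(\Omega)}\le C\|W\nabla v_h\|.\label{infsup}
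\end{gather}
Consequently, for $v\in H_0^1(\Omega)\cap C(\bar\Omega)$ and for all dual pairs,
\begin{equation}\label{wstab}
\|W\nabla(v-R_hv)\|\le C\|W\nabla(v-I_hv)\|,\qquad
\|W\nabla z\|+\|W\nabla G_h\phi\|\le C\|\varrho W\phi\| .
\end{equation}
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $K$. On the sectors $\{r<r_0\}$ the weight is radial,
$\varrho\ge r/2$, and $\lambda_j^2\int v^2\di\theta\le\int(\partial_\theta v)^2\di\theta$. Elsewhere
$\varrho\ge r_0/2$, and we use $\|v\|\le C\|\nabla v\|_{L^1(\Omega)}\le C\|W^{-1}\|\,\|W\nabla v\|$ with
$\|W^{\pm1}\|\le C$. This proves the first inequality. Since $r\Theta'(r)\le\Theta(r)$, we have
$|\nabla W|\le bW/r$ on the sectors, and $\nabla W=0$ elsewhere. Hence
$\|v\nabla W\|\le(b/\min_j\lambda_j)\|\nabla(Wv)\|$, and \eqref{ground} gives the second inequality.

On each element $\varrho$ varies by a bounded factor, and
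$|D^2(W^2v_h)|\le CW^2(\varrho^{-1}|\nabla v_h|+\varrho^{-2}|v_h|)$. By the interpolation error
estimates, $\varrho\ge Kh$ and \eqref{hardy}, the function $\zeta:=v_h^*-W^2v_h$ satisfies
\[
h^{-1}\|W^{-1}\zeta\|+\|W^{-1}\nabla\zeta\|\le CK^{-1}\|W\nabla v_h\| .
\]
For large $K$, this and \eqref{hardy} give \eqref{infsup}. The first estimate in \eqref{wstab} follows
from \eqref{infsup} with $v_h=R_hv-I_hv$. For the second, test the equations of $z$ and $G_h\phi$ with
$W^2z$ and $(G_h\phi)^*$, and use \eqref{hardy} for $W$ and $W^{-1}$, respectively.
\end{proof}

\subsection{The Translation of the State}

Let $0\le\eta_j\le1$ be a smooth radial function that equals $1$ on $B(x_j,r_1/2)$ and is supported in
$B(x_j,r_1)$. We define
\[
\sigma_j:=R_hy_j-y_j,\qquad\sigma:=\sum_{j=1}^N\eta_j\sigma_j,\qquad
\hat k_1:=\sum_{j=1}^N\big(2\nabla\eta_j\cdot\nabla\sigma_j+\sigma_j\Delta\eta_j\big).
\]
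Since $A\sigma_j=\RR(g_j)$, the product rule gives
\begin{equation}\label{Asigma}
A\sigma+\hat k_1=\sum_{j=1}^N\eta_j\RR(g_j).
\end{equation}

\begin{lemma}\label{poll}
We have $\|\varrho^{1/2}\nabla\sigma_j\|+\|\sigma\|+\|\hat k_1\|\le Ch$. At a singular corner, for
$h^{4/5}\le r\le r_1$ and $\theta,\theta'\in[0,\omega]$,
\begin{align}
|\sigma(r,\theta)|&\le Cr^\mu(h/r)^{b+m/2},\label{s1}\\
|\sigma(r,\theta)-\sigma(r,\theta')|&\le Cr^\mu\big((h/r)^{b+m/2}|\theta-\theta'|+(h/r)^2\ell^2\big).\label{s2}
\end{align}
\end{lemma}

\begin{proof}
Only singular corners contribute. On elements at distance at least $h$ from $x_j$ we have
$|\nabla(y_j-I_hy_j)|\le Chr^{\mu-2}$. On the remaining ones the $L^2$-norm of this gradient is at most
$Ch^\mu$. Since $1/2<\mu\le3/2$, \eqref{wstab} gives
\[
\|\varrho^{1/2}\nabla\sigma_j\|\le Ch,\qquad\|\varrho^{-1/2}\nabla\sigma_j\|\le Ch^{\mu-1/2}\ell .
\]
With \eqref{hardy}, the first bound proves the first assertion, and the second implies
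\[
\|\varrho^{-5/2}R_hy_j\|\le\|\varrho^{-5/2}y_j\|+h^{-1}\|\varrho^{-3/2}\sigma_j\|\le Ch^{\mu-3/2}\ell .
\]
We apply Proposition~\ref{res} with $s=1/2$ and $\eta=1$ to $(\sigma_j,\phi)=\dual{\RR(g_j)}{G\phi}$.
Lemma~\ref{weights} gives $\|\varrho^{-3/2}G\phi\|\le C\|\varrho^{1/2}\phi\|$, and we conclude that
\[
\|\varrho^{-1/2}\sigma_j\|\le Ch^{\mu+1/2}\ell^3 .
\]
Now let $h^{4/5}\le r=|x-x_j|\le r_1$, so that $h/r\le h^{1/5}$ and $r\ge Kh$. Because
$b+m/2<\min\{\mu+1/2,2\}$, the logarithms can be absorbed:
\[
\|\sigma_j\|_{B_x^*}\le Cr^{1+\mu}(h/r)^{\mu+1/2}\ell^3\le Cr^{1+\mu}(h/r)^{b+m/2},\qquad
(h/r)^2\ell^2\le C(h/r)^{b+m/2}.
\]
In particular $\|R_hy_j\|_{B_x^*}\le Cr^{1+\mu}$. Let $w$ be given by Lemma~\ref{local} for $g=g_j$. Then
$H:=w-y_j$ is harmonic in $B_x\cap\Omega$, vanishes on $B_x\cap\partial\Omega$, and satisfies
$|\sigma_j-H|\le Cr^\mu(h/r)^2\ell^2$. Hence $\|H\|_{B_x}\le Cr^{1+\mu}(h/r)^{b+m/2}$. The local estimates
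for harmonic functions give $|H|+r|\nabla H|\le Cr^\mu(h/r)^{b+m/2}$ on $B(x,R/2)\cap\Omega$. A bounded
number of these balls covers the arc of radius $r$, and $\eta_j$ is constant on this arc. This proves
\eqref{s1} and \eqref{s2}.
\end{proof}

In the next two lemmas, $u\in L^2(\Omega)$ satisfies $t=h+\|u-\bar u\|\le1$, and $y_h$ and $q_h$ are as in
Lemma~\ref{repr}. The first is a weighted energy estimate in the spirit of \cite{Falk}. It shows that
$\sigma$ captures the effect of the corners.

\begin{lemma}\label{energy}
Let $\hat y:=\bar y+\sigma$ and $e_h:=y_h-I_h\hat y$. Then $\|\varrho^{-b}\nabla e_h\|\le Ct$.
\end{lemma}

\begin{proof}
Let $W:=\varrho^{-b}$. We have $\hat y=y_0+\sum_{j\ge1}[(1-\eta_j)y_j+\eta_jR_hy_j]$. The elementwise
second derivatives of the sum vanish in a fixed neighborhood of the corners and are bounded in
$L^2(\Omega)$. So by \eqref{y0}, the interpolation error $\zeta:=\hat y-I_h\hat y$ satisfies
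\[
\|W\zeta\|+h\|W\nabla\zeta\|\le Ch^2 .
\]
Choose $\hat q\in\Sgn(\hat y)$ with $\hat q=\bar q$ on $\{\hat y=0\}$. For $v_h\in V_h$, the state
equations, \eqref{Asigma} and the Galerkin orthogonality of $\sigma_j$ give
\begin{equation}\label{erreq}
\begin{aligned}
a(e_h,v_h)+(q_h-\hat q,v_h)={}&(u-\bar u+\hat k_1,v_h)+a(\zeta,v_h)\\
&-\sum_{j=1}^Na\big(\sigma_j,\eta_jv_h-I_h(\eta_jv_h)\big)+(\bar q-\hat q,v_h).
\end{aligned}
\end{equation}
We claim that the right-hand side is at most $Ct\|W^{-1}\nabla v_h\|$. For the first two terms this
follows from \eqref{hardy} and the bounds for $\hat k_1$ and $\zeta$. The function
$\eta_jv_h-I_h(\eta_jv_h)$ vanishes for $r\le r_1/4$, and its $H^1$-norm is at most
$Ch\|W^{-1}\nabla v_h\|$. So Lemma~\ref{poll} covers the third term.

For the last term, note that $\hat q\ne\bar q$ is possible only where $\sigma\ne0$ and
$|\bar y|\le|\sigma|$. Let $n(r)$ be the measure of the set of such angles at a singular corner. By
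\eqref{nondeg} and \eqref{s1}, $n(r)\le Ch/r$ for $r\ge h^{4/5}$. Also
$\sup_\theta|v_h(r,\theta)|\le Cr\|\nabla v_h(r,\cdot)\|_{L^2(0,\omega)}$. By the Cauchy--Schwarz inequality
and $b<3/4$, the contribution of this corner is at most
\[
C\Big(\int_0^{r_1}n(r)^2r^{3-2b}\di r\Big)^{1/2}\|r^b\nabla v_h\|
\le C\big(h^2+h^{\frac45(4-2b)}\big)^{1/2}\|W^{-1}\nabla v_h\|\le Ch\|W^{-1}\nabla v_h\| .
\]
This proves the claim.

Now take $v_h=e_h^*$ in \eqref{erreq}. By monotonicity, $(q_h-\hat q,W^2(y_h-\hat y))\ge0$. The difference
$e_h^*-W^2(y_h-\hat y)=(e_h^*-W^2e_h)+W^2\zeta$ has $L^1$-norm at most $Ch\|W\nabla e_h\|+Ch^2$. Since
$|q_h-\hat q|\le2$, \eqref{infsup} yields $\|W\nabla e_h\|^2\le Ct\|W\nabla e_h\|+Ch^2$.
\end{proof}

\begin{lemma}\label{resid}
We have $|\RR(u-q_h)-A\sigma-\hat k_1|_*\le C(h^2\ell^2+ht)$.
\end{lemma}

\begin{proof}
By \eqref{Gr} with exponent $2$, we can write $u-\bar u=k'+k''$ with
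$\|Gk'\|_{H^2(\Omega)}+\|k''\|_\infty\le Ct$. Then $|\RR(k')|_*\le Cht$ by \eqref{crude}. Put
$g:=\bar u+k''-q_h$, $g_0:=0$ and $\eta_0:=1-\sum_{j\ge1}\eta_j$. We have $\|g\|_\infty\le C$, and by
\eqref{Asigma} it remains to estimate
\[
\RR(g)-\sum_{j=1}^N\eta_j\RR(g_j)=\sum_{j=0}^N\eta_j\RR(g-g_j).
\]
Proposition~\ref{res} with $s=b$ and Lemma~\ref{weights} give
\[
|\eta_j\RR(g-g_j)|_*\le Ch^2\ell^2\big(1+\|\varrho^{b-3}G_h(g-g_j)\|_{U_j}\big).
\]
Because $c_0\le1/100$, the set $U_j$ keeps a fixed distance from all corners other than $x_j$, and $U_0$
from all corners. Thus the last norm is bounded, except possibly for the contribution of
$D_j:=B(x_j,r_1/4)$, $j\ge1$. On $D_j$ we have $I_h\hat y=I_hy_0+R_hy_j$, and therefore
\[
G_h(g-g_j)=y_h-G_hk'-R_hy_j=I_hy_0+e_h-G_hk' .
\]
By \eqref{y0}, $|I_hy_0|\le C\varrho^{3/2}$, so $\|\varrho^{b-3}I_hy_0\|\le C$ since $b>1/2$.
Lemmas~\ref{weights} and \ref{energy} give
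\[
\|\varrho^{b-3}(e_h-G_hk')\|\le h^{2b-2}\|\varrho^{-1-b}(e_h-G_hk')\|\le Ch^{2b-2}t .
\]
The assertion follows because $h^{2b}\ell^2\le Ch$.
\end{proof}

\subsection{The Displacement of the Free Boundary}

Adding $\sigma$ to a state changes its sign on a thin set. The main contribution comes from singular
corners with $m=2$, where the zero curve $\theta=\vartheta(r)$ is displaced by an angle of about
$|\xi(r)|$, with
\[
\xi(r):=\sigma(r,\vartheta(r))/P(r).
\]
We compensate for this by a control that is spread over a strip of width $2h$. At these corners we set
\[
\hat k_2(r,\theta):=\xi(r)\,r/h\qquad\text{if }h^{4/5}\le r\le r_1\text{ and }|\theta-\vartheta(r)|\le h/r,
\]
and we set $\hat k_2:=0$ everywhere else. By \eqref{nondeg} and \eqref{s1}, $|\xi(r)|\le C(h/r)^{1+b}$ in
this range. Hence
\begin{equation}\label{k2}
\|\hat k_2\|_\infty\le C,\qquad\|\hat k_2\|^2\le C\int_h^\infty(h/r)^{1+2b}\,r\di r\le Ch^2 .
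\end{equation}
The point of the next lemma is that this one function works for all controls near $\bar u$.

\begin{lemma}\label{sign}
There are $\alpha,t_1>0$ with the following property. Let $w\in L^2(\Omega)$ with
$t:=h+\|w-\bar u\|\le t_1$, let $y=S(w)$ have the slack variable $q$, and let $\tilde q\in\Sgn(y+\sigma)$
be equal to $q$ on $\{y+\sigma=0\}$. Then
\[
|\tilde q-q-\hat k_2|_*\le C\big(h^2\ell^2+t^{2+\alpha}\big).
\]
\end{lemma}

\begin{proof}
Since $b>1/2$, we can fix $\kappa\in[3/4,1)$ and $\alpha>0$ such that
\[
2+\alpha\le\min\big\{\tfrac45(2+b),\ (b+\tfrac12)(1+\kappa),\ \tfrac12+(1+b)\kappa\big\}.
\]
In particular $2+\alpha<3/2+b$. We have $\tilde q=q$ unless $\sigma\ne0$ and $|y|\le|\sigma|$. So it
suffices to estimate $\int(\tilde q-q-\hat k_2)z$ over the sector $\{r<r_1\}$ of one singular corner, for a
dual pair with $\|\phi\|\le1$.

Put $e:=y-\bar y$, $\tau:=t/r$ and $\bar\theta:=\min\{\theta,\omega-\theta\}$. By \eqref{Gr} with exponent
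$2$ and $H^2(\Omega)\subset C^{0,\kappa}(\bar\Omega)$, we have $|Gg|\le C\|g\|r^b\bar\theta^\kappa$ for
$r\le2r_1$. With \eqref{z1}, \eqref{S} and $\mu-1<b$, this gives
\begin{equation}\label{ze}
|z|\le Cr^b\bar\theta^\kappa,\qquad|e|\le Ctr^b\bar\theta^\kappa\le Cr^\mu\tau\bar\theta^\kappa .
\end{equation}
The region $r\le t^{4/5}$ therefore contributes at most $Ct^{\frac45(2+b)}\le Ct^{2+\alpha}$. From now on
we fix $r\in[t^{4/5},r_1]$. Then $h/r\le\tau\le t_1^{1/5}$, which is as small as we wish, and
Lemma~\ref{poll} applies.

\emph{(a) Angles near the boundary.} If $|y|\le|\sigma|$, then $|\bar y|\le|\sigma|+|e|$. By \eqref{nondeg},
\eqref{s1} and \eqref{ze},
\[
\dist(\theta,Z(r))\le C\big(\tau^{b+1/2}+\tau\bar\theta^\kappa\big).
\]
If the nearest zero is $0$ or $\omega$, Young's inequality gives
$\bar\theta\le C(\tau^{b+1/2}+\tau^{1/(1-\kappa)})\le C\tau^{b+1/2}$. By \eqref{ze}, these angles contribute
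at most $Cr^b\tau^{2+\alpha}$ to $\int|\tilde q-q||z|\di\theta$. In the remaining case $m=2$, and $\theta$
lies in $I:=[\vartheta-C_1\tau,\vartheta+C_1\tau]$, where $\vartheta=\vartheta(r)$. We take $C_1\ge1$ so
large that $y(r,\cdot)$ has opposite signs at $\vartheta\pm C_1\tau/2$. Let $\theta_*$ be a zero of
$y(r,\cdot)$ between these two angles. Note that $\hat k_2(r,\cdot)$ is supported in $I$.

\emph{(b) Linearization on $I$.} After reversing the orientation if necessary, we have
$\partial_\theta\bar y(r,\vartheta)=P:=P(r)$. As $m=2$ forces $\omega\ge4\pi/3$, the disc $D$ of radius
$r/4$ around the point $(r,\vartheta)$ lies in $\Omega$. We have $q=\bar q$ wherever $|\bar y|>|e|$, so
\eqref{nondeg} and \eqref{ze} give $\|q-\bar q\|_D\le Cr\tau^{1/2}$. Hence
$\|\Delta e\|_D\le t+Cr\tau^{1/2}\le Cr\tau^{1/2}$. Scaled interior $H^2$-regularity and the Sobolev
embedding show that, for $\theta\in I$,
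\[
|e(r,\theta)-e(r,\theta_*)|\le C\big(r\|\Delta e\|_D+\|e\|_{L^\infty(D)}\big)|\theta-\theta_*|^\kappa
\le Cr^\mu\tau^{1/2}|\theta-\theta_*|^\kappa .
\]
The explicit form of $y_j$, together with $y_0\in C^{1,1/2}(\bar\Omega)$, \eqref{y0} and $\mu\le3/2$, gives
$|\partial_\theta\bar y(r,\theta)-P|\le Cr^\mu\tau^{1/2}$ on $I$. Altogether,
\begin{equation}\label{linear}
|y(r,\theta)/P-(\theta-\theta_*)|\le C\tau^{1/2}|\theta-\theta_*|^\kappa\qquad\text{on }I.
\end{equation}

\emph{(c) The contribution of $I$.} If $\theta\in I$ and $|y|\le|\sigma|$, then \eqref{s1}, \eqref{linear}
and Young's inequality yield
\[
|\theta-\theta_*|\le C\big(\tau^{1+b}+\tau^{1/(2-2\kappa)}\big)\le C_2\tau^{1+b}.
\]
We enlarge $C_2$ so that $\xi=\xi(r)$ also satisfies $|\xi|\le C_2\tau^{1+b}$. Let
$I':=\{|\theta-\theta_*|\le C_2\tau^{1+b}\}$, which lies in $I$ for small $t_1$, and let
$E(r):=\tau^{2+\alpha}+(h/r)^2\ell^2$. By \eqref{linear} and \eqref{s2}, on $I'$,
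\[
|y/P-(\theta-\theta_*)|+|(y+\sigma)/P-(\theta-\theta_*+\xi)|\le CE(r).
\]
Thus, for almost every $r$, the function $\tilde q-q$ agrees on $I$ with
\[
\psi(\theta):=\sgn(\theta-\theta_*+\xi)-\sgn(\theta-\theta_*)
\]
outside a set of measure at most $CE(r)$. (On $I\setminus I'$ both functions vanish.) Both $\psi$ and
$\hat k_2(r,\cdot)$ have integral $2\xi$ and $L^1$-norm $2|\xi|$ on $I$. Consequently
\begin{align*}
\Big|\int_I(\tilde q-q-\hat k_2)z\di\theta\Big|
&\le Cr^bE(r)+4|\xi|\sup_{\theta\in I}|z(r,\theta)-z(r,\vartheta)|\\
&\le Cr^bE(r)+C\tau^{3/2+b}\,r\,\|\nabla z(r,\cdot)\|_{L^2(0,\omega)}.
\end{align*}

\emph{(d) Radial integration.} We integrate the bounds from (a) and (c) against $r\di r$ over
$[t^{4/5},r_1]$. Since $\alpha<b$,
\[
\int r^bE(r)\,r\di r\le C\big(t^{2+\alpha}+h^2\ell^2\big).
\]
In this range $\varrho$ is comparable to $r$. So the remaining term is, by the Cauchy--Schwarz inequality
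and \eqref{wstab},
\[
Ct^{3/2+b}\int r^{1/2-b}\|\nabla z(r,\cdot)\|_{L^2(0,\omega)}\di r
\le Ct^{3/2+b}\|\varrho^{-b}\nabla z\|\le Ct^{2+\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key} for polygons]
Set $\hat k:=\hat k_1-\hat k_2$. By Lemma~\ref{poll} and \eqref{k2}, $\|\hat k\|+\|\sigma\|\le Ch$, and
neither function depends on $u$. Let $w:=u+\hat k$. Then $h+\|w-\bar u\|\le Ct\le t_1$ if $t_0$ is small.
With $y$, $q$ and $\tilde q$ as in Lemma~\ref{sign}, Lemmas~\ref{VI} and \ref{repr} give
\[
S(w)+\sigma=S\big(w+A\sigma+\tilde q-q\big),\qquad S_h(u)=S\big(u+\RR(u-q_h)\big).
\]
Subtracting the first argument from the second leaves
\[
\big(\RR(u-q_h)-A\sigma-\hat k_1\big)-\big(\tilde q-q-\hat k_2\big).
\]
The assertion now follows from \eqref{S} and Lemmas~\ref{resid} and \ref{sign}.
\end{proof}

\end{document}
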